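# WHICH PARALLELOGRAMS DETERMINE A POST NON-LINEAR MIXTURE? A CLASSIFICATION BY REGULARITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The geometric separation of two post non-linear mixtures rests on a rigidity statement, previously studied for analytic maps: a component-wise map between two parallelograms with no side parallel to an axis is affine. For maps which are strictly monotone or send sides to sides, we determine exactly which parallelograms have this property in each usual regularity class, from analytic down to continuous. The answer is given by a continued fraction algorithm. For almost every parallelogram, a nowhere vanishing derivative is sufficient, and so is $C^\infty$ smoothness, but no finite order of smoothness is sufficient by itself. For an uncountable family, a non-zero derivative at a single point is sufficient. For $C^1$ diffeomorphisms, we also treat two mixtures of any number of sources.

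## 1 INTRODUCTION

In a Post Non-Linear (PNL) mixture, sources $\mathbf s$ are mixed linearly, $\mathbf w=A\mathbf s$, and the $i$-th sensor delivers $f_i(w_i)$, where $A$ and the $f_i$ are unknown. A separating system applies functions $g_i$ and then a matrix $B$. The distortions are compensated when each $h_i=g_i\circ f_i$ is affine. The model is due to Taleb and Jutten [2]. Its separability is studied in [2, 3] under assumptions on the source densities.

Babaie-Zadeh, Jutten and Nayebi [1] proposed using only the support. For two sources filling a rectangle, $\mathbf w$ fills a parallelogram. Their main theorem states that analytic $h_1,h_2$ must be affine if they carry its border to that of another parallelogram, no side being parallel to an axis. Theis and Gruber [4] extended the analytic theory to any dimension. They exclude the "absolutely degenerate" matrices, which in the plane correspond to sides of opposite slopes. Analyticity is a serious restriction: it rules out the splines used by the algorithm of [1] itself.

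In this paper, we remove this restriction and decide, for every such parallelogram, which of the usual regularity assumptions can replace it.

The problem is related to the Dirichlet problem for the wave equation [5, 6], and to the "chess billiard", which moves along a border by alternate vertical and horizontal steps. For parallelograms, Nogueira and Troubetzkoy [7] showed that families of periodic orbits occur only on countably many curves of parameters. The division into attracting, periodic and minimal dynamics, with the first case generic, appears in work on dilation surfaces [8, 9], which guided our classification. Singularity of conjugacies between circle maps with two breaks is studied in [11, 12]. We do not claim this dynamical picture as new. Our contributions are the explicit reduction of the PNL problem, the classification by regularity, and a one-point rigidity result which does not need monotonicity.

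## 2 PRELIMINARY ISSUES

A polygon is *tilted* if none of its sides is parallel to an axis. Let $P$ be a tilted parallelogram with edge vectors $(u_1,v_1)$, $(u_2,v_2)$ and slopes $c_j=v_j/u_j$. In the PNL model, these vectors are the columns of $A$ multiplied by the source ranges. Let $I_1,I_2$ be the projections of $P$ on the axes. Regularity is always meant on these closed intervals.

A map $h(w_1,w_2)=(h_1(w_1),h_2(w_2))$, with $h_i:I_i\to\mathbb R$ continuous, is *admissible* if $h(\partial P)=\partial Q$ for some tilted parallelogram $Q$, and at least one of the following holds:

- **(A1)** $h_1$ and $h_2$ are strictly monotone;
- **(A2)** each side of $P$ is mapped into a straight line.

For analytic maps, (A2) follows from $h(\partial P)=\partial Q$ by analytic continuation. Hence the setting of [1] is included.

When $c_1c_2<0$, we define

$$q=\max\left(\left|\frac{c_1}{c_2}\right|,\left|\frac{c_2}{c_1}\right|\right)^{1/2},\qquad \mu=q+\frac1q,\qquad z=\left|\frac{u_1v_1}{u_2v_2}\right|^{1/2},$$

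numbering the edges so that $z\ge1$. We then run the algorithm

$$z_0=z,\qquad z_{n+1}=\frac1{\operatorname{dist}(z_n,\mu\mathbb Z)},\tag{1}$$

and stop as soon as $z_n\le q$ or $z_n\in\mu\mathbb Z$. Every tilted parallelogram has exactly one of the following types:

- **Type I:** $c_1c_2<0$ and (1) never stops.
- **Type II:** $c_1c_2>0$; or $c_1c_2<0$, $q>1$ and (1) stops with $z_n\le q$.
- **Type III:** $c_1c_2<0$, $q>1$ and (1) stops with $z_n\in\mu\mathbb Z$.
- **Type IV:** $c_1c_2<0$, $q=1$ and (1) stops.

**Theorem 1 (main theorem)** *Let $P$ be a tilted parallelogram.*

1. *Type I. An admissible map is affine if $h_1$ or $h_2$ has a finite non-zero derivative at one point. There are non-affine admissible maps with strictly monotone components.*
2. *Type II. An admissible map is affine if $h_1,h_2$ are differentiable with nowhere vanishing derivatives, or if they are $C^\infty$. There are non-affine admissible maps with bi-Lipschitz components and, for each finite $r$, with strictly monotone $C^r$ components.*
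3. *Type III. An analytic admissible map is affine. There are non-affine admissible maps whose components are $C^\infty$ diffeomorphisms.*
4. *Type IV. There are non-affine admissible maps whose components are analytic diffeomorphisms.*

**Remark 1:** The theorem gives the following necessary and sufficient conditions.

| Class of $h_1,h_2$ | Types for which all admissible maps are affine |
|---|---|
| analytic | I, II, III |
| $C^\infty$; or $C^r$ diffeomorphisms, $1\le r\le\infty$ | I, II |
| $C^r$, $1\le r<\infty$; or bi-Lipschitz; or absolutely continuous | I |
| continuous | none |

**Remark 2:** Almost every parallelogram is of type II (Section 3.4), as is the one in the experiment of [1]. The edges $(z,z)$, $(2,-\frac12)$ with $z=(5+\sqrt{41})/4$ give type I. The edges $(5,5)$, $(4,-1)$ give type III, so the condition of [4] is no longer sufficient once "analytic" is weakened to "$C^\infty$".

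**Remark 3:** Type IV means that $c_1=-c_2$ and $z$ is rational (Section 3.4). This is exactly the set where the statement of [1] fails. For example, $h_1(t)=h_2(t)=t+\sin(2\pi t)/4\pi$ preserves the curve $|w_1|+|w_2|=1$.

**Remark 4:** Suppose that the joint support of the sources is a product of two compact intervals, $A$ has no zero entry, $A$ and $B$ are invertible, and the $h_i$ are continuous and strictly monotone. If the outputs are independent, their support is a rectangle, so $h(P)$ is a parallelogram. It is tilted because $h^{-1}$ preserves axis-parallel segments. Whenever Theorem 1 makes $h$ affine, the global map is an affine bijection between axis-parallel rectangles. The sources are then recovered up to order, scale and offset. Our counterexamples concern the border only; we do not claim that they preserve independence.

We need two lemmas. Call $(h_1,h_2)$ a *solution* if there are distinct non-zero $d_1,d_2$ such that

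$$h_2(w_2)-d_jh_1(w_1)\ \text{ is constant on each side of slope } c_j,\quad j=1,2.\tag{2}$$

**Lemma 1** *A continuous, strictly monotone solution is admissible. An admissible map is a solution if it satisfies (A2), or if $c_1c_2<0$.*

*Proof:* A continuous, strictly monotone solution maps the sides onto non-degenerate segments of slopes $d_1,d_2,d_1,d_2$. These form a tilted parallelogram.

Under (A2), four lines must cover the four sides of $Q$, so the sides of $P$ and $Q$ correspond bijectively. Adjacent sides remain adjacent, hence opposite sides remain opposite. This gives (2).

If $c_1c_2<0$, the four vertices of $P$ are its leftmost, rightmost, highest and lowest points. Under (A1), they go to four distinct points of $Q$ which are extreme in a coordinate, hence to its vertices. As $h$ is a homeomorphism of the borders, (A2) holds. ∎

The next lemma adapts Lemma 1 of [1] to non-analytic functions. It excludes the ratio $-1$, which is responsible for Remark 3.

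**Lemma 2** *Let $0<|\rho|<1$ and $\gamma\ne0$. Let $J\ni0$ be an interval with $\rho J\subset J$. Suppose that $\varphi(0)=0$ and $\varphi(\rho t)=\gamma\varphi(t)$ on $J$. If $\varphi'(0)$ exists and is non-zero, $\varphi$ is linear. If $\varphi$ is $C^\infty$, it is a monomial, possibly zero.*

*Proof:* We have $\varphi(t)=\gamma^{-i}\varphi(\rho^it)$ for all $i\geq 0$. In the first case $\gamma=\rho$, and $i\to\infty$ gives $\varphi(t)=\varphi'(0)t$. In the second case, $\varphi^{(n)}(0)=0$ unless $\rho^n=\gamma$, which holds for at most one $n$. Subtract the corresponding monomial. The remainder satisfies the same equation and is flat at $0$. Its value at $t$ is thus $O(|\gamma|^{-i}|\rho|^{iN})$ for every $N$, and it vanishes. ∎

## 3 REDUCTION ALGORITHM

In this section $c_1c_2<0$. We show that each step of (1) replaces $P$ by a parallelogram with equivalent solutions.

### 3.1 Gluing the nonlinearities

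For $\sigma\in\{q,1/q\}$ and $\ell,\ell'>0$, put

$$a=\sigma\ell',\qquad b=\ell'/\sigma,\qquad \tau=a+b=\mu\ell'.$$

Let $P(\sigma;\ell,\ell')$ be spanned at the origin by $(\ell,\ell)$ and $(a,-b)$. A component-wise affine change of variables brings $P$ to this form, with $\ell/\ell'=z$. Then $I_1=[0,\ell+a]$ and $I_2=[-b,\ell]$. Exchanging the two sensors replaces $\sigma$ by $1/\sigma$.

The points of $C=\{0,\ell\}+\tau\mathbb Z$ are called *centres*. A *profile* of ratio $\delta\notin\{0,1\}$ is a function $H:\mathbb R\to\mathbb R$, not necessarily continuous, such that $H(t+\tau)-H(t)$ is constant and

$$H(c-bt)-H(c)=\delta\,[H(c+at)-H(c)],\qquad c\in C,\quad 0\le t\le1.\tag{3}$$

**Lemma 3** *Up to affine changes of the values of $h_1$ and $h_2$, the solutions are exactly the pairs $(H|_{I_1},H|_{I_2})$, where $H$ is a profile. Each of the following properties holds for $H$ if and only if it holds for both $h_i$: affine, continuous, strictly monotone, bi-Lipschitz, differentiable with nowhere vanishing derivative, $C^r$, $C^\infty$, analytic.*

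*Proof:* Normalize $d_1=1$ and $h_1(0)=h_2(0)$. On the side $\{(t,t)\}$, (2) says that $h_1=h_2$ on $[0,\ell]$. So they define one function $H$ on $[-b,\ell+a]$. On the opposite side, (2) says that $H(t+a)-H(t-b)$ is constant for $0\le t\le\ell$. Thus $H$ extends uniquely to $\mathbb R$ with $H(t+\tau)-H(t)$ constant. The other two sides give (3), with $\delta=d_2$. These steps are reversible.

The listed properties can be checked locally on one period. The last claim follows because the interiors of $I_1$, $I_2$ and their translates by $\tau\mathbb Z$ cover $\mathbb R$. ∎

For $c\in C$, call $[c,c+a]$ a *right tile* and $[c-b,c]$ a *left tile*. The *mean slope* of $H$ on an interval is its increment divided by the length. By (3),

$$H(\tau)-H(0)=(1-\delta)\,[H(c+a)-H(c)].$$

Hence all right tiles have the same mean slope $m$. All left tiles have mean slope $\kappa m$, where

$$\kappa=-\delta a/b=-\delta\sigma^2 .$$

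### 3.2 One step of the reduction

Suppose that $\ell''=\operatorname{dist}(\ell,\tau\mathbb Z)>0$. Then $C$ is a translate of $\{0,\ell''\}+\tau\mathbb Z$. Up to translation, $P(\sigma;\ell,\ell')$ and $P(\sigma;\ell'',\ell')$ therefore have the same profiles. Make this translation, and normalize $H(0)=0$.

The map $(w_1,w_2)\mapsto(w_1/\sigma,-\sigma w_2)$ sends $P(\sigma;\ell'',\ell')$ to $P(1/\sigma;\ell',\ell'')$. Applying Lemma 3 there gives a profile $\tilde H$, defined by

$$H(t)=\sigma\tilde H(t/\sigma)\ \text{ on }[0,\ell''+a],\qquad H(t)=\sigma\delta\,\tilde H(-\sigma t)\ \text{ on }[-b,\ell''].\tag{4}$$

Its parameters are $1/\delta$ and $1/\kappa$. The passage from $H$ to $\tilde H$ is reversible and preserves all the properties in Lemma 3. The new ratio $\ell'/\ell''$ equals $1/\operatorname{dist}(z,\mu\mathbb Z)$, as in (1).

Iterating, we obtain parallelograms $P(\sigma_n;\ell_n,\ell_{n+1})$ and profiles $H_n$, with $z_n=\ell_n/\ell_{n+1}$ and $\sigma_{n+1}=1/\sigma_n$. As long as the algorithm continues, $z_n>q\ge\mu/2$, so that

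$$\ell_n=k_n\mu\,\ell_{n+1}+\varepsilon_n\ell_{n+2},\qquad k_n\in\{1,2,\dots\},\quad\varepsilon_n=\pm1.\tag{5}$$

We call $(k_n,\varepsilon_n)$ the *digits*. Let $m_n$ be the mean slope of $H_n$ on its right tiles, and $m_{-1}$ that of $H_0$ on $[0,\ell_0]$. Then

$$\ell_nm_{n-1}=k_n(1-\delta_n)\sigma_n\ell_{n+1}m_n+\varepsilon_n\ell_{n+2}m_{n+1}.\tag{6}$$

Indeed, the first formula of (4) preserves mean slopes. It identifies $[0,\ell_n]$ with a right tile of $H_{n-1}$ when $n\ge1$, so the left side is $H_n(\ell_n)-H_n(0)$. This increment consists of $k_n$ periods, plus or minus the increment between two centres at distance $\ell_{n+2}$. By (4), the latter interval becomes a right tile of $H_{n+1}$.

### 3.3 The case where the algorithm does not stop

**Lemma 4** *In type I, $z_n>\mu$ infinitely often. Consequently $(k_n,\varepsilon_n)\ne(1,-1)$ infinitely often, and $q^n\ell_n\to0$.*

*Proof:* The roots of $x(\mu-x)=1$ are $q$ and $1/q$. Hence $q<z_n<\mu$ implies $z_{n+1}=1/(\mu-z_n)>z_n$. If this held for all large $n$, the sequence would converge to a root larger than $q$, which is impossible. Finally, $q^n\ell_n=\ell_0\prod_{j<n}(q/z_j)$. All factors are below $1$, and infinitely many are below $q/\mu<1$. ∎

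Call $[0,\ell]$, $[a,\ell+a]$ and $[-b,\ell-b]$ the *long intervals* of a profile. They are the projections of the sides parallel to $(1,1)$.

**Lemma 5** *If $\ell>\max(a,b)$, each long interval $E$ is a finite union of intervals, each of which is the union of one right tile and one left tile. Every tile used is linked to an endpoint of $E$ by a chain of such tiles with common endpoints.*

*Proof:* $E$ begins with a tile of one kind and ends with a tile of the other kind. If $\ell\le\tau$, these two cover $E$. Otherwise, lay intervals of length $\tau$ from the left end as long as they fit, and add one ending at the right end. Each consists of two abutting tiles of different kinds. ∎

In type I, we define *cells* inductively. The cells of level $0$ are the tiles of $H_0$. A cell of level $n$ comes with an affine identification with a tile of $H_n$. After translation by a multiple of the period, (4) identifies that tile with a long interval of $H_{n+1}$. The tiles given by Lemma 5 then define the cells of level $n+1$, which cover the given cell.

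On a cell of level $n$, the function $H_0$ is a copy of $H_n$, up to invertible affine changes of variable and value. Each identification changes lengths by a factor at most $q$. So these cells have length at most $q^{n+1}\ell_{n+1}$, which tends to $0$.

### 3.4 Frequency of the types

**Proposition 1** *For $q=1$, the algorithm stops if and only if $z$ is rational. For fixed $q>1$, the values of $z$ of type III form a countable set, and those of type I form a Lebesgue null set. Moreover, for $q>1$, every digit sequence with $(k_n,\varepsilon_n)\neq(1,-1)$ infinitely often occurs in type I.*

*Proof:* Let $q=1$. If $z$ is rational, we can take the $\ell_n$ to be positive integers, and they decrease until the algorithm stops. If $z$ is irrational, every $z_n$ is irrational and larger than $1$.

Let $q>1$. In the variable $e=1/z$, the inverse branches of (1) are $\psi_{k,\varepsilon}(e)=1/(k\mu+\varepsilon e)$. There are countably many, so type III is countable.

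Each branch maps $[0,1/q]$ into $(0,1/q]$, and takes the value $1/q$ only for $(k,\varepsilon,e)=(1,-1,1/q)$. Given the digits, compactness provides a sequence with $e_n=\psi_{k_n,\varepsilon_n}(e_{n+1})$. The condition on the digits forces $0<e_n<1/q$. Thus $1/e_0$ is of type I, with these digits.

Let $S\subset(0,1/q)$ be the Borel set of values of $e$ of type I. It is covered by the sets $\psi_{k,\varepsilon}(S)$, so

$$\int_S\frac{de}{1-e^2}\le\int_S\ \sum_{k\ge1,\ \varepsilon=\pm1}\frac{de}{(k\mu+\varepsilon e)^2-1}.$$

For $\mu=2$, the sum would telescope to $1/(1-e^2)$. As $\mu>2$, it is strictly smaller. The left side is finite, so $S$ is null. ∎

## 4 PROOF OF THE MAIN THEOREM

When $c_1c_2<0$, Lemmas 1 and 3 allow us to work with profiles. If the algorithm stops, Section 3.2 allows us to work on its last parallelogram.

### 4.1 Type I

#### 4.1.1 One derivative is sufficient

After normalization, let $h_i=H_0|_{I_i}$ have derivative $D\ne0$ at $t_0$. The interval $I_i$ is a union of long intervals. By Lemma 5, for each $n$ the point $t_0$ lies in an interval $K_n\subset I_i$ which is the union of a right and a left cell of level $n$. Their lengths are in the ratio $q^2$, and the mean slopes of $H_0$ on them are in the ratio $\kappa^{\pm1}$.

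On $K_n$, we have $H_0(t)=H_0(t_0)+D(t-t_0)+o(|K_n|)$. Each of the two cells has length at least $|K_n|/(1+q^2)$. Hence both mean slopes tend to $D$, and $\kappa=1$.

Now both formulas in (4) preserve mean slopes. So $H_0$ has mean slope $m_n$ on every cell of level $n$, and $m_n\to D$. Also $(1-\delta_n)\sigma_n=\mu$, so that (5) and (6) give

$$\ell_n(m_{n-1}-m_n)=\varepsilon_n\ell_{n+2}(m_{n+1}-m_n).$$

Since $\ell_{n+2}<\ell_n$, the sequence $|m_{n+1}-m_n|$ is non-decreasing. It tends to $0$, so $m_n=D$ for all $n$.

Thus $H_0(t)-Dt$ takes equal values at the two ends of every cell. By the chains of Lemma 5, it takes a single value at the endpoints of all the cells descended from a given tile. These points are dense in the tile, and the tiles cover $\mathbb R$. By continuity, $H_0$ is affine.

#### 4.1.2 Continuity is not sufficient

First let $q>1$. On $\mathbb R/\tau\mathbb Z$, let $\iota_c$ be the involution exchanging $c+at$ and $c-bt$, for $0\le t\le1$. Take a probability measure invariant under the homeomorphism $\iota_0\iota_\ell$, and average it with its image under $\iota_0$. The result is invariant under both involutions.

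Let $H_0$ be a distribution function of its periodic lift, taking at each jump the mean of the one-sided limits. This is a non-decreasing profile with $\delta=-1$. It is not affine, since $\kappa=\sigma^2\ne1$. We show that it is continuous and strictly increasing.

As $\delta_n=-1$, formulas (3) and (4) show that $H_0$ has the same increment on all cells of level $n$, namely $\lambda_{n+1}=\sigma_0\cdots\sigma_n\ell_{n+1}m_n$. Put $\lambda_0=H_0(\ell_0)-H_0(0)$. Monotonicity gives $\lambda_n\ge\lambda_{n+1}\ge0$. We have $\lambda_1=\frac12$, and (6) becomes

$$\lambda_n=2k_n\lambda_{n+1}+\varepsilon_n\lambda_{n+2}.\tag{7}$$

By Lemma 4, $\lambda_n\ge2\lambda_{n+1}$ infinitely often, so $\lambda_n\to0$. Each one-sided jump of $H_0$ is at most $\lambda_n$ for every $n$, so $H_0$ is continuous.

If some $\lambda_n$ vanished, so would $\lambda_{n+1}$, and (7) would give $\lambda_1=0$. Hence $H_0$ has positive increment on each cell. Every interval contains a cell, so $H_0$ is strictly increasing. This gives the required map, and its image is $P(1;\lambda_0,\lambda_1)$.

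Now let $q=1$. By Lemma 4 and Proposition 1, there is a parallelogram $P'$ of type I with $q=2$ and the same digits as $P$. The construction above maps $P'$ non-affinely onto $P(1;\lambda_0,\lambda_1)$. The lengths $\ell_n$ of $P$ also satisfy (7). Therefore $|\lambda_n\ell_{n+1}-\lambda_{n+1}\ell_n|$ is constant, and it tends to $0$. So the image is homothetic to $P$, and the inverse map gives the example.

### 4.2 Type II

#### 4.2.1 Slopes of opposite signs

At the last step, $1/q<z_n\le q$, because $z_n\ge2/\mu$. Exchanging the sensors if necessary, we may assume $b<\ell\le a$. Put $\rho=b/a<1$ and define

$$R_0(t)=\tau-\rho t\ \text{ on } J_0=[0,a],\qquad R_1(t)=\ell-\rho(t-\ell)\ \text{ on } J_1=[\ell,\ell+a].$$

Then $R_0J_0=[a,\tau]\subset J_1$ and $R_1J_1=[\ell-b,\ell]\subset J_0$. So $R_1R_0$ contracts $J_0$ to a fixed point $t_*$. (For a tilted square, this contraction is computed in [10].) By (3), each $H\circ R_i-\delta H$ is constant, and hence

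$$H(t_*+\rho^2t)-H(t_*)=\delta^2[H(t_*+t)-H(t_*)],\qquad t_*+t\in J_0 .$$

If $H$ has a nowhere vanishing derivative, Lemma 2 makes it affine on $[0,a]$. By (3) it is piecewise affine, and being differentiable it is affine. If $H$ is $C^\infty$, the same argument makes it piecewise polynomial, hence a single polynomial. Its derivative is periodic, so it is affine.

For the examples, put $F=[0,\ell-b]\cup[\ell,a]$. Modulo $\tau$ and up to endpoints, $J_0$ is the disjoint union of $F$ and $R_1J_1$, and $J_1$ is that of $F$ and $R_0J_0$. Consequently the images $R(F)$, where $R$ runs over the alternating words in $R_0,R_1$ including the empty word, partition the circle up to a countable set.

Given $\varphi$ on $F$, set $p=\kappa^n\varphi\circ R^{-1}$ on $R(F)$, where $n$ is the length of $R$. Then $p\circ R_i=\kappa p$ almost everywhere on $J_i$. So a primitive $H$ of $p$ is a profile with $\delta=-\kappa\rho$. There are two useful choices:

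- Take $\kappa=1$ and $\varphi$ continuous, non-constant on $[0,\ell-b]$, with values in $[1,2]$. Then $H$ is bi-Lipschitz and not affine.
- Take $0<\kappa<\rho^r$ and $\varphi$ smooth, positive inside $F$ and flat at its endpoints. The two terms of length $n$ have $C^r$ norm $O((\kappa\rho^{-r})^n)$, so $p\in C^r$. Then $H$ is $C^r$, strictly increasing and not affine.

#### 4.2.2 Slopes of the same sign

We may assume $0<c_1<c_2$ and $I_1=[0,1]$. The lower and upper borders are graphs of increasing piecewise affine bijections $L,U:I_1\to I_2$. Put $T=U^{-1}\circ L$ and $\rho=c_1/c_2$. Then $T(x)<x$ on $(0,1)$. Both $T$ near $0$ and $T^{-1}$ near $1$ are affine with slope $\rho$.

Let $h$ be admissible. Then $\partial P$ is a finite union of segments, on each of which some $h_2-dh_1$ with $d\ne0$ is constant. Under (A2) this is Lemma 1. Under (A1), cut the sides at the preimages of the vertices of $Q$. Hence $[0,1]$ splits into finitely many intervals on which $T$ is affine and some $h_1\circ T-\gamma h_1$, with $\gamma\ne0$, is constant.

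Under either regularity assumption, Lemma 2 gives $h_1(x)-h_1(0)=\alpha x^n$ near $0$, with $n=1$ under the first assumption. For $x<1$, an iterate of $T$ sends $[0,x]$ into this neighbourhood. So $h_1$ is piecewise affine, respectively piecewise polynomial, on $[0,x]$. Its regularity then extends the formula to $[0,1]$, and $\alpha\neq0$ since $Q$ is non-degenerate.

The same argument at the opposite vertex shows that $h_1(x)-h_1(1)$ is a monomial in $x-1$. Thus $n=1$. Finally, $h_2$ is piecewise affine and differentiable, hence affine.

For the examples, fix $0<\theta\le1$. We seek derivatives $p_1,p_2$ satisfying $p_2=\theta p_1$ along the sides of slope $c_1$, and $p_2=p_1$ along the other two. Their primitives then satisfy (2) with $d_1=\theta c_1<d_2=c_2$.

The lower border defines $p_2$ from $p_1$. The upper border then requires $p_1\circ T=\omega p_1$, where $\omega$ is a positive step function, equal to $\theta$ near $0$ and to $1/\theta$ near $1$. So $p_1$ may be chosen freely on $F=[T(\frac12),\frac12)$, and is then determined on the intervals $T^nF$, $n\in\mathbb Z$.

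With $\theta=1$ and $p_1|_F$ continuous, non-constant and valued in $[1,2]$, we obtain a bi-Lipschitz example.

Now take $\theta<\rho^r$. Let $Z$ consist of the endpoints of $F$ and the finitely many points of $F$ whose orbit contains the abscissa of a vertex. Choose $p_1|_F$ smooth, flat on $Z$ and positive elsewhere. All breaks of $T$ and $\omega$ lie on the orbits of $Z$. So the term supported on $T^nF$ is smooth, and its $C^r$ norm is $O((\theta\rho^{-r})^{|n|})$. Thus $p_1\in C^r$. Also $p_2\in C^r$, since $p_1$ is flat at the break of $L$. The primitives are strictly increasing and not affine.

### 4.3 Types III and IV

In type III, assume $a>b$ and $H(0)=0$. If $H$ is analytic, (3) extends to $H(-bt/a)=\delta H(t)$ on $\mathbb R$. By Lemma 2, $H$ is a monomial. Its derivative is periodic, so it is affine. This part is essentially the argument of [1].

At the last step we have $C=\tau\mathbb Z$. On $[0,a]$, let $p$ be $1$ plus a non-zero, non-negative smooth bump supported in $(0,a)$. Extend it by $p(-bt)=p(at)$ for $0\le t\le 1$, and then periodically. Its primitive is a non-affine $C^\infty$ profile with positive derivative.

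In type IV, the last step has $a=b$ and $C\subset a\mathbb Z$. Then

$$H(t)=t+\frac a{2\pi}\sin\frac{\pi t}a$$

is an analytic profile with $\delta=-1$ and $H'\ge\frac12$. This completes the proof of Theorem 1. ∎

## 5 MORE THAN TWO SOURCES

With two sensors and $M$ sources filling a box, $\mathbf w$ fills a convex polygon. For a tilted convex polygon $P$, let $V$ be the involution of $\partial P$ exchanging points of equal abscissa, and $W$ the one exchanging points of equal ordinate. Put $T=W\circ V$. The criterion below is the counterpart of John's uniqueness criterion for the wave equation [6].

**Theorem 2** *For a tilted convex polygon $P$, the following are equivalent:*

1. *Every component-wise map with $C^1$ components and nowhere vanishing derivatives, which sends $\partial P$ onto the border of a convex polygon, is affine.*
2. *$T$ has finitely many periodic points, possibly none.*

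*Moreover, let $A$ be a $2\times M$ matrix, $M\ge2$, with non-zero entries and pairwise non-parallel columns. Then both statements hold for $P=A\prod_j[0,\Delta_j]$, for all positive source ranges $(\Delta_1,\dots,\Delta_M)$ outside a countable union of hyperplanes.*

*Proof:* We use Poincaré's classification of orientation preserving circle homeomorphisms [13, §11.2]. Either there are periodic points, all of the same period, and every forward limit set is a periodic orbit; or there are none, and all orbits have the same limit set.

*2 implies 1.* Outside a finite subset of $\partial P$, the ratio $h_2'(w_2)/h_1'(w_1)$ is a quotient of two side slopes. It is continuous and takes finitely many values, so it is constant. Hence $h_1'(w_1)$ is a continuous function on $\partial P$, invariant under $V$ and $W$. It is constant on orbit closures, so it takes finitely many values and is constant. The same then holds for $h_2'$.

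*1 implies 2.* Suppose there are infinitely many points of period $N$. Since $T^N$ is piecewise affine, it is the identity on an arc. The involutions generate a finite group acting on the fixed set of $T^N$. Shrink the arc so that its images contain no vertex. The group then acts affinely on these images.

Averaging bumps gives an infinite-dimensional space of smooth invariant functions vanishing near the vertices. Choose such a function $\varphi\ne0$ with zero integral on each side. By invariance, $\varphi=\varphi_1(w_1)=\varphi_2(w_2)$ with smooth $\varphi_i$. Put $h_i'=1+\epsilon\varphi_i$, with $\epsilon>0$ small. Along each side, $h$ multiplies the tangent vector by $1+\epsilon\varphi$, whose mean is $1$. So this non-affine map sends $\partial P$ onto a translate of itself.

*Generic ranges.* Centre $P$ at the origin, and let $e_j$ be the distance from the origin to the lines of the two sides parallel to column $j$. The vector $(e_j)$ depends linearly on $(\Delta_j)$. This linear map is invertible, because the $e_j$ determine $P$ and hence its side lengths.

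If statement 2 fails, apply $V$ and $W$ alternately to an interior point of the arc above. We obtain a closed path $(x_i,y_i)$, $i\in\mathbb Z/2N\mathbb Z$. Move its first point counterclockwise at unit speed, and let $(\xi_i,\eta_i)$ be the velocities. They depend only on $A$ and on the list of sides visited. A step $V$ preserves $x_i/\xi_i$, and a step $W$ preserves $y_i/\eta_i$. Therefore

$$0=\sum_i(-1)^i\Big(\frac{x_i}{\xi_i}-\frac{y_i}{\eta_i}\Big)=\sum_i\frac{\sqrt{\xi_i^2+\eta_i^2}}{\xi_i\eta_i}\;e_{j(i)},$$

where $j(i)$ is the direction of the $i$-th side visited. The second equality holds because each step reverses orientation. The sign of $\xi_i\eta_i$ depends only on $j(i)$, so this linear relation is non-trivial. There are countably many lists of sides, which proves the claim. ∎

## 6 CONCLUSION

For two PNL mixtures of two sources filling a rectangle, with no zero entry in the mixing matrix, the signs of the slopes and algorithm (1) decide how much regularity is needed for the border to determine the nonlinearities. Outside types III and IV, differentiability with nowhere vanishing derivatives can replace analyticity. This covers cubic spline compensators with positive slope, for sensors which are $C^1$ diffeomorphisms. In type III, $C^\infty$ diffeomorphisms can defeat the border criterion, and in type IV even analytic ones can.

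For two mixtures of more sources, Theorem 2 settles the compensation of the nonlinearities by $C^1$ diffeomorphisms. A classification of general polygons at lower regularity is not obtained here. Neither are error bounds for borders estimated from samples.
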